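# A short convergence proof for a simulation-based pricing algorithm under a fourth-moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the convergence theorem for the two-timescale smoothed functional pricing algorithm of Chakravarty, Padakandla and Bhatnagar. For every sufficiently small smoothing parameter, the prices almost surely enter and remain in a prescribed neighborhood of the stationary set. The proof rests on one variance estimate and one pathwise descent inequality. It uses no differential equation and no martingale convergence theorem. Besides the original assumptions, we need finite fourth moments of the simulated states. The original proof uses a stronger moment bound, and we show that the theorem fails if no such bound is imposed. For a range of polynomial step sizes that includes those of the original experiments, we also prove convergence to a single point.

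*Keywords:* optimal pricing; Bass model; two-timescale stochastic approximation; Gaussian smoothing; almost sure convergence

## 1. Introduction

The price of a new product affects both the present margin and the speed at which the product spreads. When demand is uncertain, the expected profit of a price path can often be evaluated only by simulation. Chakravarty et al. (2014), henceforth CPB, optimize the price path in a stochastic version of the Bass (1969) model due to Raman and Chatterjee (1995). Their algorithm averages gradient estimates on a fast timescale and takes projected descent steps on a slow one.

The main result of CPB, their Theorem 2, is that for a small smoothing parameter $\beta$ the prices converge almost surely to $K^\epsilon$, the $\epsilon$-neighborhood of the stationary set $K$. Their argument combines the martingale convergence theorem, a perturbation theorem of Hirsch (1989), a bias estimate of Bhatnagar et al. (2009), and the projected ordinary differential equation (ODE) theorem of Kushner and Clark (1978).

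In this paper, we prove the result without these four tools. We subtract the averaged noise from the gradient estimate and bound its variance. The rest of the argument is deterministic. A descent inequality shows that one series converges, and that series controls both the size and the increments of the stationarity residual. The proof covers any number $R$ of inner iterations, whereas CPB write out the case $R=1$, and it needs no second derivatives of the objective.

Two points about the statement need care.

First, CPB assert and use in their Lemmas 2 and 4 that the simulated states have bounded eighth moments. This does not follow from their listed assumptions, under which alone the theorem is false (see the Appendix). We state the part that we need, a fourth moment at the initial price, as Assumption 4.

Second, the printed conclusion reads "converges to a point in $(C^N)^\epsilon$", where $C^N$ is the whole feasible box. The intended set is evidently $K^\epsilon$, which is defined just before the theorem. Moreover, the proof in CPB ends by invoking a result on convergence to a *set*. We take this to be the content of the theorem and prove it for all admissible step sizes (Theorem 1). We obtain a *single* limit point when the smoothed objective has countably many stationary points (Remark 2), and without that condition for a range of step sizes that includes those used by CPB (Theorem 2). In the remaining cases, neither our argument nor theirs gives a single limit point.

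Section 2 reviews related work. Sections 3 and 4 recall the problem and the algorithm. Section 5 contains the entire proof of the main theorem. Section 6 treats convergence to a single point, and Section 7 concludes.

## 2. Smoothed functional methods and some convergence results

### 2.1. Gaussian smoothing

Smoothed functional estimates go back to Katkovnik and Kulchitsky (1972). CPB use the two-simulation form of Bhatnagar (2007). Such an estimate is unbiased for the gradient of a smoothed objective, so one can analyze descent on that objective and compare it with the original one at the end. We follow Ghadimi and Lan (2013) and Nesterov and Spokoiny (2017) in doing so. For related smoothing schemes, Paul and Bhatnagar (2025) prove almost sure convergence through a projected differential inclusion, and Kartikey and Bhatnagar (2026) give finite-time bounds in expectation.

### 2.2. Projected descent with averaged gradients

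Ghadimi et al. (2020) analyze a constrained averaging method through a merit function. Ruszczyński (2020) proves almost sure convergence of such a method for nonsmooth objectives, using a differential inclusion and a condition on the stationary values. He too subtracts a noise term from the averaged gradient.

The work closest to ours is Gao et al. (2024). The Lyapunov function and the two one-step inequalities in our Lemma 3 are pathwise versions of their Equation (6) and Lemmas 1 and 2; see also Cutkosky and Mehta (2020). They use these to obtain a bound in expectation at a randomly selected iterate.

For proximal stochastic gradient descent without averaging, Li and Milzarek (2022) obtain almost sure stationarity from a Moreau envelope, martingale convergence and a crossing argument. We instead bound the increments of the squared residual, as Bottou (1998) does for the squared gradient in the unconstrained case. Our contribution is to combine these ideas into an elementary proof for the projected two-timescale algorithm.

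## 3. Problem formulation

Let $\theta=(\theta_0,\dots,\theta_{N-1})$ be the price path, written $\mathbf{p_r}$ in CPB. From a given $X_0$, cumulative sales evolve according to

$$X_{j+1}=X_j+b(X_j,\theta_j)h+\sigma(X_j)\sqrt h\,Z_{j+1}+\tfrac12\sigma'(X_j)\sigma(X_j)h\,(Z_{j+1}^2-1). \tag{1}$$

Here $h>0$, the $Z_j$ are independent standard normal variables, and $b(x,t)=(M-x)(p+qx/M)(1-\gamma t)$ with market potential $M>0$. With unit production cost $c(\cdot)$ and $X_{-1}=0$, the stage costs and the objective are

$$G_i(\theta)=(c(X_i)-\theta_i)(X_i-X_{i-1}),\qquad J(\theta)=E\sum_{i=0}^{N-1}G_i(\theta).$$

The cost $G_i$ involves only the prices $\theta_0,\dots,\theta_i$.

The objective is minimized over $D=[A,B]^N$, where $0<A<B$. Let $\|\cdot\|$ be the Euclidean norm and $\Gamma$ the projection onto $D$, which clips each coordinate to $[A,B]$. Put

$$K=\{\theta\in D:\Gamma(\theta-\nabla J(\theta))=\theta\},\qquad K^\epsilon=\{\theta\in D:\operatorname{dist}(\theta,K)<\epsilon\}.$$

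A point lies in $K$ exactly when each $\partial_jJ$ is zero if $A<\theta_j<B$, nonnegative if $\theta_j=A$, and nonpositive if $\theta_j=B$. Thus $K$ is the equilibrium set of the projected gradient ODE, as in CPB.

## 4. The two-timescale smoothed functional algorithm

### 4.1. Gradient estimation

Fix $\beta>0$ and an integer $R\ge1$. At iteration $n$, draw a fresh standard normal vector $\eta(n)\in\mathbb R^N$. For each $m=0,\dots,R-1$, simulate (1) with fresh noise at the two price paths $\theta(n)\pm\beta\eta(n)$. From the resulting stage costs $G_i^\pm(n,m)$, form the vector $H(n,m)$ with components

$$H_j(n,m)=\frac{\eta_j(n)}{2\beta}\sum_{i=j}^{N-1}\big(G_i^+(n,m)-G_i^-(n,m)\big). \tag{2}$$

### 4.2. The algorithm procedure

Starting from given $\theta(0)\in D$ and $Y(0)\in\mathbb R^N$, and with deterministic step sizes $a_n$ and $c_n$, set

$$Y(nR+m+1)=(1-c_n)Y(nR+m)+c_nH(n,m),\qquad 0\le m<R, \tag{3}$$

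$$\theta(n+1)=\Gamma\big(\theta(n)-a_nY((n+1)R)\big). \tag{4}$$

**Remark 1.** The pseudocode in CPB differs from their Equations (10) and (14) in the Milstein term and in the upper limit of the sum. We follow the equations. The pseudocode also subtracts $c_nY$ twice in (3). Our results cover that version too, since $2Y$ then satisfies (3) and (4) with step sizes $a_n/2$ and $2c_n$.

## 5. Convergence analysis

Throughout Sections 5 and 6, we work under the following assumptions.

**Assumption 1.** *The cost $c(\cdot)$ is Lipschitz, and $\sigma$ is continuous (and differentiable, as (1) requires).*

**Assumption 2.** *The objective $J$ is finite and continuously differentiable on $\mathbb R^N$.*

**Assumption 3.** *The step sizes are positive, $\sum a_n=\sum c_n=\infty$, $\sum(a_n^2+c_n^2)<\infty$, and $a_n/c_n\to0$.*

**Assumption 4.** *For some $\beta_0>0$, the states $X_0,\dots,X_{N-1}$ simulated at the random price path $\theta(0)+\beta_0\eta(0)$ have finite fourth moments.*

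Assumptions 1–3 are those of CPB, without their bound on the second derivatives of $J$. Assumption 4 follows from the moment bound used in their Lemma 2. It holds whenever $\sigma$ and $\sigma\sigma'$ grow at most polynomially, because each $|X_j|$ is then bounded by a polynomial in Gaussian variables.

Let $\mathcal F_n$ be generated by all draws made before iteration $n$. The letter $C$ denotes a finite constant that may change from line to line. For a standard normal vector $\eta$, put

$$J_\beta(\theta)=E\,J(\theta+\beta\eta),\qquad K_\beta=\{\theta\in D:\Gamma(\theta-\nabla J_\beta(\theta))=\theta\}.$$

**Lemma 1.** *For $0<\beta\le\beta_0/2$, the function $J_\beta$ is infinitely differentiable, and there is a constant $S=S(\beta)$ such that*

$$E[H(n,m)\mid\mathcal F_n]=\nabla J_\beta(\theta(n)),\qquad E[\|H(n,m)\|^2\mid\mathcal F_n]\le S.$$

*Moreover, $\nabla J_\beta\to\nabla J$ uniformly on $D$ as $\beta\to0$.*

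*Proof.* Let $\varphi_\beta$ be the density of $\beta\eta$, and put $w(x)=\varphi_{\beta_0}(x-\theta(0))$ and $Q(x)=\sum_iE\,G_i(x)^2$. Assumption 1 gives $|G_i(x)|\le C(1+|X_i|+|x_i|)(|X_i|+|X_{i-1}|)$. Hence $\int Qw<\infty$ by Assumption 4, and $\int|J|w<\infty$ because $J^2\le NQ$. Since $\beta<\beta_0$, for each $k$ we have

$$(1+\|x-\theta\|)^k\varphi_\beta(x-\theta)\le Cw(x) \tag{5}$$

for all $x$, uniformly for $\theta$ in a bounded set. We may therefore differentiate $J_\beta(\theta)=\int J(x)\varphi_\beta(x-\theta)\,dx$ under the integral any number of times. In particular, $\nabla J_\beta(\theta)=\beta^{-1}E[\eta J(\theta+\beta\eta)]$.

With $k=2$, (5) bounds $E[\|\eta\|^2Q(\theta\pm\beta\eta)]$ on $D$, which gives $S$. For $i<j$, the costs $G_i^\pm$ do not involve $\eta_j(n)$, so including them in (2) leaves the conditional mean unchanged. At $\theta(n)=\theta$, that mean is thus $E[\eta(J(\theta+\beta\eta)-J(\theta-\beta\eta))]/(2\beta)$. By symmetry, this equals $\nabla J_\beta(\theta)$.

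Finally, with $\rho(\theta,x)=J(\theta+x)-J(\theta)-\langle\nabla J(\theta),x\rangle$,

$$\nabla J_\beta(\theta)-\nabla J(\theta)=\beta^{-2}\int x\,\rho(\theta,x)\varphi_\beta(x)\,dx.$$

Given $\delta>0$, choose $t>0$ such that $|\rho(\theta,x)|\le\delta\|x\|$ for $\theta\in D$ and $\|x\|\le t$. This ball contributes at most $N\delta$. Outside it, $\beta^{-2}\varphi_\beta/\varphi_{\beta_0/2}\to0$ uniformly as $\beta\to0$, while $\int\|x\||\rho|\varphi_{\beta_0/2}$ is bounded on $D$ by (5). The remaining contribution therefore tends to zero uniformly. □

Now fix $\beta\le\beta_0/2$. Write $f=J_\beta$ and $g_n=\nabla f(\theta(n))$, and let $L$ be a Lipschitz constant of $\nabla f$ on $D$. Put $y_n=Y(nR)$ and $\lambda_n=1-(1-c_n)^R$. Once $c_n\le1$, we have $c_n\le\lambda_n\le\min(1,Rc_n)$. By Assumption 3, there is thus a deterministic $n_0$ such that, for $n\ge n_0$,

$$c_n\le1,\qquad 2a_n\le\lambda_n\le1,\qquad \frac{La_n}{2}+\frac{L^2a_n}{\lambda_n}\le\frac14. \tag{6}$$

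We consider only such $n$ from here on. Composing the $R$ updates in (3) gives

$$y_{n+1}=(1-\lambda_n)y_n+\lambda_n(g_n+\xi_n),$$

where $\xi_n$ is a convex combination, with deterministic weights, of the vectors $H(n,m)-g_n$. By Lemma 1, $E[\xi_n\mid\mathcal F_n]=0$ and $E\|\xi_n\|^2\le S$. Define the averaged noise by

$$z_{n_0}=0,\qquad z_{n+1}=(1-\lambda_n)z_n+\lambda_n\xi_n.$$

**Lemma 2.** *Almost surely, $\sum_na_n\|z_{n+1}\|^2<\infty$.*

*Proof.* Since $z_n$ is $\mathcal F_n$-measurable, the cross term has mean zero, and

$$E\|z_{n+1}\|^2\le(1-\lambda_n)^2E\|z_n\|^2+S\lambda_n^2. \tag{7}$$

Multiplying by $1+\lambda_n$ gives $(1+\lambda_n)E\|z_{n+1}\|^2\le E\|z_n\|^2+2S\lambda_n^2$. This telescopes to $E\sum\lambda_n\|z_{n+1}\|^2\le2SR^2\sum c_n^2<\infty$, and $a_n\le\lambda_n$. □

The rest of the argument takes place on a fixed sample path on which this series converges. Put

$$u_n=y_n-z_n-g_n,\qquad s_n=\frac{\|\theta(n+1)-\theta(n)\|}{a_n},\qquad v_n=s_n+\|u_n\|+\|z_{n+1}\|.$$

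Subtracting the recursion for $z_n$ from that for $y_n$ gives

$$y_{n+1}-g_n=(1-\lambda_n)u_n+z_{n+1},\qquad u_{n+1}=(1-\lambda_n)u_n+g_n-g_{n+1}. \tag{8}$$

**Lemma 3.** *The quantity $V_n=f(\theta(n))+\|u_n\|^2$ satisfies*

$$V_{n+1}\le V_n-\tfrac16a_nv_n^2+2a_n\|z_{n+1}\|^2. \tag{9}$$

*Consequently, $\sum_na_nv_n^2<\infty$.*

*Proof.* We have $\|g_n-g_{n+1}\|\le La_ns_n$. The second identity in (8) and the convexity of $\|\cdot\|^2$ therefore give

$$\|u_{n+1}\|^2\le(1-\lambda_n)\|u_n\|^2+L^2a_n^2s_n^2/\lambda_n. \tag{10}$$

Since $\Gamma$ projects onto a convex set containing $\theta(n)$, (4) implies $\langle y_{n+1},\theta(n+1)-\theta(n)\rangle\le-a_ns_n^2$. By Taylor's inequality and the first identity in (8),

$$
\begin{aligned}
f(\theta(n+1))-f(\theta(n))&\le-a_ns_n^2+a_ns_n(\|u_n\|+\|z_{n+1}\|)+\tfrac L2a_n^2s_n^2\\
&\le-\tfrac12a_ns_n^2+a_n\|u_n\|^2+a_n\|z_{n+1}\|^2+\tfrac L2a_n^2s_n^2.
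\end{aligned}
$$

Adding (10) and using (6), we obtain

$$V_{n+1}-V_n\le-a_n\big(\tfrac14s_n^2+\|u_n\|^2+\|z_{n+1}\|^2\big)+2a_n\|z_{n+1}\|^2.$$

By the Cauchy–Schwarz inequality, the expression in parentheses is at least $v_n^2/6$. This proves (9). As $V_n\ge\min_Df$, summing (9) proves the last claim. □

We can now prove the main theorem.

**Theorem 1.** *Let Assumptions 1–4 hold and let $R\ge1$. For every $\epsilon>0$ there is a $\hat\beta>0$ such that, for each $\beta\in(0,\hat\beta]$, we have $K_\beta\subset K^\epsilon$ and*

$$\operatorname{dist}(\theta(n),K_\beta)\to0\quad\text{almost surely}.$$

*In particular, almost surely every limit point of $\theta(n)$ lies in $K^\epsilon$, and $\theta(n)\in K^\epsilon$ for all large $n$.*

*Proof.* The residual $r(\theta)=\|\theta-\Gamma(\theta-\nabla f(\theta))\|$ is $(2+L)$-Lipschitz on $D$ and vanishes exactly on $K_\beta$. Write $r_n=r(\theta(n))$.

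For $\theta\in D$, $y\in\mathbb R^N$ and $0<a\le1$,

$$a\|\theta-\Gamma(\theta-y)\|\le\|\theta-\Gamma(\theta-ay)\|.$$

Indeed, in coordinate $j$ this reads $a\min(|y_j|,d)\le\min(a|y_j|,d)$, where $d$ is the distance from $\theta_j$ to the endpoint in the direction $-y_j$. Apply this with $\theta=\theta(n)$, $y=y_{n+1}$ and $a=a_n$. Since $\Gamma$ is nonexpansive, (8) gives

$$r_n\le s_n+\|y_{n+1}-g_n\|\le v_n.$$

Also, $r_{n+1}\le r_n+(2+L)a_nv_n$. Squaring, and using $r_n\le v_n$ and $a_n\le1$, we get $r_{n+1}^2\le r_n^2+(3+L)^2a_nv_n^2$. Therefore, for every $n\ge n_0$,

$$\limsup_{k\to\infty}r_k^2\le v_n^2+(3+L)^2\sum_{k\ge n}a_kv_k^2. \tag{11}$$

Since $\sum a_nv_n^2<\infty$ and $\sum a_n=\infty$, the right side tends to zero along a subsequence. Hence $r_n\to0$, and $\operatorname{dist}(\theta(n),K_\beta)\to0$ by compactness.

It remains to choose $\hat\beta$. On the compact set $D\setminus K^\epsilon$, the continuous function $\|\theta-\Gamma(\theta-\nabla J(\theta))\|$ is bounded below by some $\delta>0$. By Lemma 1, there is a $\hat\beta\le\beta_0/2$ such that $\|\nabla J_\beta-\nabla J\|\le\delta/2$ on $D$ whenever $\beta\le\hat\beta$. Then $r\ge\delta/2$ on $D\setminus K^\epsilon$. So this set contains no point of $K_\beta$, and contains $\theta(n)$ for only finitely many $n$. □

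**Remark 2.** By Lemma 3, $\|\theta(n+1)-\theta(n)\|^2\le a_nv_n^2\to0$. The limit points of a bounded sequence with vanishing increments form a connected set. Thus $\theta(n)$ converges to a single point of $K^\epsilon$ whenever $K_\beta$ is finite or countable.

## 6. Convergence to a single point for polynomial step sizes

The experiments in CPB use $a_n=\lceil n/1000\rceil^{-3/4}$ and $c_n=\lceil n/1000\rceil^{-2/3}$. For such step sizes, (9) yields a single limit with no condition on $K_\beta$.

We use the gradient inequality of Łojasiewicz (1963): *if $g$ is real analytic near $x_0$, there are $\alpha\in(0,1)$ and $C$ such that $|g(x)-g(x_0)|^\alpha\le C\|\nabla g(x)\|$ for all $x$ near $x_0$.* The exponent can always be increased. Applying this inequality to an energy corrected by the tail of the perturbation is a known method (Huang and Takáč, 2001; Chill and Jendoubi, 2003). Tadić (2015) and Qiu et al. (2024) prove related results for unconstrained stochastic methods. Below, $\asymp$ means that the ratio stays between two positive constants.

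**Theorem 2.** *In the setting of Theorem 1, suppose that $a_n\asymp n^{-\kappa}$ and $c_n\asymp n^{-\nu}$, where $1/2<\nu<\kappa\le1$ and $2\kappa+\nu>2$. Then, for each $\beta\in(0,\hat\beta]$, the sequence $\theta(n)$ converges almost surely to a point of $K^\epsilon$.*

*Proof.* We show that $\sum a_nv_n<\infty$, so that the path has finite length.

For large $n$ we have $\lambda_n\ge2/n$, and for large $C$ we have $S\lambda_n\le Cn^{-\nu}/2$. If $E\|z_n\|^2\le Cn^{-\nu}$, then (7) gives $E\|z_{n+1}\|^2\le Cn^{-\nu}(1-1/n)\le C(n+1)^{-\nu}$. By induction, $E\|z_n\|^2=O(n^{-\nu})$. Hence

$$T_n=2\sum_{k\ge n}a_k\|z_{k+1}\|^2$$

has mean $O(n^{1-\kappa-\nu})$. Choose $\alpha_0\in[1/2,1)$ with $\kappa+\alpha_0(\kappa+\nu-1)>1$. By Jensen's inequality, $\sum a_nT_n^{\alpha_0}$ has finite mean. Fix a path on which this sum is finite. Constants may now depend on the path.

By (9), $V_n+T_n$ decreases to a limit $f^*$, and

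$$\omega_n:=\sum_{k\ge n}a_kv_k^2\le6(V_n+T_n-f^*). \tag{12}$$

We have $\|u_n\|\le v_n$, and $\|u_{n+1}\|^2\le\|u_n\|^2+a_nv_n^2$ by (6) and (10). The argument of (11) gives $u_n\to0$, and hence $f(\theta(n))\to f^*$.

The function $f$ is real analytic. Indeed, for complex $\theta$ the kernel $\varphi_\beta(x-\theta)$ has modulus $\varphi_\beta(x-\operatorname{Re}\theta)\exp(\|\operatorname{Im}\theta\|^2/(2\beta^2))$, so by (5) the convolution extends to an entire function.

For each closed face $F$ of $D$, including $D$ itself, restrict $f$ to the affine hull of $F$. Apply the gradient inequality at every limit point of $\theta(n)$ in $F$; at a vertex it is trivial. These limit points form a compact set on which $f=f^*$. Taking finite subcovers, we find $\alpha\in[\alpha_0,1)$ such that, for all large $n$,

$$|f(\theta(n+1))-f^*|^\alpha\le C\|P_ng_{n+1}\|,$$

where $P_n$ retains the coordinates with $A<\theta_j(n+1)<B$. No clipping occurs in these coordinates, so $\|P_ny_{n+1}\|\le s_n$. By (8), both $\|P_ng_{n+1}\|$ and $\|u_{n+1}\|$ are then at most $(1+L)v_n$.

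Applying (12) at $n+1$ gives

$$\omega_n\le a_nv_n^2+6\big(|f(\theta(n+1))-f^*|+\|u_{n+1}\|^2+T_n\big).$$

The map $t\mapsto t^\alpha$ is subadditive, and $t^\alpha\le\sqrt t$ for $t\le1$. Hence $\omega_n^\alpha\le C(v_n+T_n^{\alpha_0})$ for large $n$. If $v_n>T_n^{\alpha_0}$, the concavity of $t^{1-\alpha}$ yields

$$a_nv_n\le2C\,\frac{\omega_n-\omega_{n+1}}{\omega_n^\alpha}\le\frac{2C}{1-\alpha}\big(\omega_n^{1-\alpha}-\omega_{n+1}^{1-\alpha}\big).$$

Otherwise, $a_nv_n\le a_nT_n^{\alpha_0}$. Both bounds are summable. Thus $\theta(n)$ converges, and its limit lies in $K^\epsilon$ by Theorem 1. □

## 7. Conclusions and future work

Under Assumptions 1–4, convergence of the pricing algorithm to a neighborhood of the stationary set follows from a variance recursion and a descent inequality for the smoothed objective. The separation of timescales enters the proof only through (6). We leave open whether the iterates have a single limit for all step sizes allowed by Assumption 3 when $K_\beta$ contains a continuum.

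## Appendix: The moment condition cannot be omitted

We give an instance that satisfies the three listed assumptions of CPB and in which, for every $\beta>0$, the first price almost surely equals each of $A$ and $B$ infinitely often.

Take $N=3$, $R=h=1$, $X_0=M$, $c(\cdot)\equiv0$, $Y(0)=0$, and

$$\sigma(x)=e^{(x-M)^2/5},\qquad a_n=(n+1)^{-3/4},\qquad c_n=(n+1)^{-2/3}.$$

Then $X_1=M+Z_1$, and

$$X_2-X_1=b(X_1,\theta_1)+e^{Z_1^2/5}Z_2+\tfrac15Z_1e^{2Z_1^2/5}(Z_2^2-1)$$

is integrable. The objective is $J(\theta)=-M\theta_0+(q/M)\theta_2(1-\gamma\theta_1)$. It has bounded second derivatives, and $K\subset\{\theta_0=B\}$.

The first component of (2) is

$$H_0(n,0)=-M\eta_0(n)^2+\eta_0(n)W_n,\qquad W_n=\frac1{2\beta}\sum_{i=1}^2\big(G_i^+(n,0)-G_i^-(n,0)\big).$$

Neither the states nor the updates of $\theta_1$ and $\theta_2$ involve $\theta_0$ or $\eta_0$. The whole sequence $(W_n)$ is therefore independent of $(\eta_0(n))$.

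Consider the event that, at iteration $n$, we have $Z_1^+\ge\sqrt{2\log n}$, $Z_2^+\in[2,3]$ and $\eta_1,\eta_2,Z_1^-,Z_2^-\in[0,1]$. These events are independent and have probabilities of order $1/(n\sqrt{\log n})$, so almost surely infinitely many occur. On such an event with $n$ large, the last term of $X_2^+-X_1^+$ dominates, and $|W_n|\ge n^{4/5}$.

Now condition on $(W_n)$. Put $\ell_k=\lceil1/c_k\rceil\le k+1$ and

$$U_k=\sum_{n=k}^{k+\ell_k-1}a_nY_0(n+1).$$

The terms $-M\eta_0(n)^2$ contribute at most $M\ell_ka_k\to0$ to $U_k$ in absolute mean. The remainder is a centered Gaussian variable. In it, the coefficient of $\eta_0(k)W_k$ is at least

$$a_{2k}c_k\sum_{i=0}^{\ell_k-1}(1-c_k)^i\ge a_{2k}/2.$$

Its standard deviation is thus at least $a_{2k}|W_k|/2$, which is unbounded because $4/5>3/4$. By Fatou's lemma, each of the events $\{\limsup U_k=+\infty\}$ and $\{\liminf U_k=-\infty\}$ has conditional probability at least $1/2$. Changing finitely many $\eta_0(n)$ changes $U_k$ by $O(\ell_ka_k)\to0$. By Kolmogorov's zero–one law, both events have probability one.

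If $\theta_0(n+1)>A$, then (4) gives $a_nY_0(n+1)\le\theta_0(n)-\theta_0(n+1)$. Hence $U_k>B-A$ forces $\theta_0(n+1)=A$ for some $n$ with $k\le n<k+\ell_k$. Likewise, $U_k<A-B$ forces a visit to $B$. Almost surely, then, $\theta(n)$ converges neither to a point nor to $K^\epsilon$ for any $\epsilon<B-A$.
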